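\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\mathbf 1}
\newcommand{\Gam}{\Gamma}
\newcommand{\Lam}{\Lambda}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calA}{\mathcal A}
\newcommand{\Farm}{\mathfrak F^{\mathrm{arm}}}
\newcommand{\Fcpl}{\mathfrak F^{\mathrm{cpl}}}
\newcommand{\tlo}{\underline t}
\newcommand{\thi}{\overline t}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}

\title{Exact Identified Sets for Transported Quantile Treatment Effects under Nested Sensitivity Models}
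\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider transporting counterfactual distributions from an observational source study to a target population, allowing hidden confounding of strength $\Gam$ and outcome shift of strength $\Lam$. \citet{Wang2026} obtained sharp CDF envelopes and a sharp interval hull for the quantile treatment effect (QTE) when both restrictions are imposed on one treatment arm at a time. We replace the envelopes by the exact identified set of the two target laws, and the hull by the exact QTE set, for arbitrary outcome distributions. We then solve the coupled model, in which both restrictions hold given the pair of potential outcomes. Its identified set is described by bounds on two densities and a single explicit budget inequality that links the arms. Each nested envelope remains attainable in this smaller model. However, for continuous outcomes and $\Gam,\Lam>1$, envelopes from different arms are never attained together, although they always are when only one violation is present. We derive the exact coupled QTE set and a necessary and sufficient condition for it to improve on each armwise endpoint. For a balanced study with continuous outcomes and no covariates, both endpoints improve strictly at every quantile level between $1/4$ and $3/4$. The distributional characterization extends to any finite number of treatments.
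\end{abstract}

\section{Introduction}

Evidence about a treatment often comes from one population while the decision concerns another. The analyst has covariates, treatments and outcomes from a source study, but only covariates from the target \citep{Dahabreh2019,DegtiarRose2023}. Reweighting the source identifies target counterfactual laws if treatment is unconfounded and the populations differ only through the covariates. This paper asks exactly which target laws remain possible when both premises are relaxed.

Our main parameter is
\[
        \Delta(\tau)=Q_1(\tau)-Q_0(\tau),\qquad \tau\in(0,1),
\]
where $Q_a$ is the quantile function of the potential outcome $Y^a$ in the target. Hidden variables may change the source treatment odds by a factor of at most $\Gam$. The target-to-source likelihood ratio of the potential outcomes lies in $[\Lam^{-1},\Lam]$.

\citet[Theorem 1 and Corollary 1]{Wang2026} imposes these restrictions on each $Y^a$ separately. That paper proves that the target CDF lies between two attainable envelopes $\psi^-_a$ and $\psi^+_a$, and inverts them to get the interval hull of the QTE. Three questions remain. The envelopes do not say which distributions between them are possible. The hull is shown to equal the QTE set only under an added connectedness assumption. Finally, the armwise model lets the two arms choose their least favorable configurations independently, and the model that restricts both potential outcomes together is left unsolved. We answer all three, and call the latter model \emph{coupled}.

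The first contribution is the exact identified set. Let $P_{a,x}$ be the observed outcome law in arm $a$ at covariate value $x$. Theorem~\ref{thm:main} shows that a pair of target laws $(F_0,F_1)$ is possible in the coupled model if and only if
\[
        F_a(B)\le E_0\,H_a\{P_{a,X}(B),t_a(X)\}
        \quad\text{for all Borel }B\text{ and }a=0,1,
\]
for some allocation $t_0(x)+t_1(x)=1/(1+\Lam)$. Here $E_0$ averages over target covariates and $H_a$ is an explicit minimum of four affine functions. Giving each arm its largest feasible $t_a$ yields the exact armwise set. Taking $B$ to be a half-line then recovers Wang's theorem, with attainment in the smaller coupled model. For conditional laws the allocation can be eliminated, leaving one inequality (Theorem~\ref{thm:budget}).

The second contribution is the exact QTE set in both models, with atoms and support gaps allowed (Theorem~\ref{thm:quantile}). In the coupled model, membership is decided by a family of inequalities indexed by one scalar, whatever the dimension of the covariates.

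The third contribution is to determine when coupling matters. With one violation it has no effect on the two marginal laws. With two, there is a conflict. An extreme target law of $Y^1$ needs a target rich in units who seldom take treatment, and an extreme law of $Y^0$ needs a target rich in units who usually take it. Corollary~\ref{cor:dichotomy} and Theorem~\ref{thm:survive} turn this into necessary and sufficient conditions. The effect can be large. In the example of Section~\ref{sec:example}, any shift with $\Lam\le\sqrt\Gam$ adds nothing to the sharp median-effect interval, while the armwise interval grows strictly with $\Lam$.

The fourth contribution extends the distributional characterization to multi-valued treatments and general polytope restrictions (Theorem~\ref{thm:multi}).

\section{Literature review and gap}

The confounding restriction is the marginal sensitivity model of \citet{Tan2006}. Sharp bounds on average effects under it are due to \citet{DornGuo2023} and \citet{DornGuoKallus2025}. \citet{MastenPoirierRen2025} give sharp CDF and QTE bounds in a single population. They treat both the version that conditions on one potential outcome and the version that conditions on the pair, and find the same envelopes, with mixtures of envelopes attainable in both arms at once. For external validity, \citet{NieImbensWager2021} bound the density ratio of a latent effect modifier, and \citet{Asiaee2026} bound the outcome likelihood ratio and obtain sharp average effects from a randomized trial. Each of these models has a single layer.

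Two layers appear in \citet{Wang2026}, which is our starting point and the source of the maps $C_a$, $T$ and $G_a$ below. \citet{Lanners2025} also combine confounding with a failure of exchangeability, for mean effects. \citet{Tan2023} derives nested bounds under sequential confounding and studies their simultaneous attainment across treatment strategies. The closest result on non-attainment is that of \citet{QiXiong2026}. For a binary outcome and several observational environments sharing a response law, they show that sharp arm means always combine into sharp effect bounds if and only if the environments have the same selection limits. Our setting has one observed environment, an unobserved target and arbitrary outcomes, and we characterize whole distributions.

Two of our tools are classical in substance. The first represents a bounded treatment probability as a mixture of its extreme values. This is the idea behind the extremal privacy mechanisms of \citet{Kairouz2016}, and it is also used by \citet{QiXiong2026}. The second is Lemma~\ref{lem:setwise}, a covariate-averaged form of the comparison theorem of \citet{Blackwell1953}; see \citet{Strassen1965} and \citet{CarlierDana2003} for related results. We prove the versions we need. To our knowledge, the exact sets for the nested models, the budget inequality and the attainment criteria are new.

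\section{Notation and statistical model}

\subsection{Observed data}

Source units reveal $(X,A,Y)$, with $A\in\{0,1\}$, and target units reveal $X$. The source and target covariate laws are $P^X_1$ and $P^X_0$. In the source, $e_a(x)$ is the probability of $A=a$ given $X=x$, and $P_{a,x}$ is the law of $Y$ given $A=a$ and $X=x$. The symbol $E_0$ denotes integration over $P^X_0$, and ``a.e.\ $x$'' refers to that law. We write $\bar P_a=E_0P_{a,X}$ for the target law obtained when neither violation is present.

\begin{assumption}[Consistency and overlap]\label{ass:basic}
The spaces $\calX$ and $\calY$ are standard Borel, $Y=Y^A$ in the source, $P^X_0\ll P^X_1$, and $0<e_a(x)<1$.
\end{assumption}

This assumption is maintained throughout, and $\Gam,\Lam\in[1,\infty)$ are fixed. Outcomes need not be bounded or scalar. Whenever CDFs or quantiles appear, $\calY=\mathbb R$ and $F(y)$ abbreviates $F((-\infty,y])$. Dependence on $x$ is often suppressed.

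\subsection{Primitive sensitivity maps}

Let $\ell_a=e_a+(1-e_a)/\Gam$ and $u_a=e_a+\Gam(1-e_a)$. The nested map of \citet{Wang2026} is $G_a=T\circ C_a$, where
\[
        C_a(p)=\min\{u_ap,\;1-\ell_a(1-p)\},\qquad
        T(s)=\min\{\Lam s,\;1-(1-s)/\Lam\}.
\]
Put $\alpha_a=u_a/(1+\Gam)$ and $\beta=1/(1+\Lam)$. Since $u_a=\Gam\ell_{1-a}$, substitution gives
\begin{equation}\label{eq:identities}
        \alpha_0+\alpha_1=1,\quad
        \frac{\alpha_a}{u_a}+\frac{1-\alpha_a}{\ell_a}=1,\quad
        \frac{e_a}{u_a}+\frac{e_{1-a}}{\ell_{1-a}}=1,\quad
        \Lam\beta+\frac{1-\beta}{\Lam}=1.
\end{equation}
An \emph{allocation} is a measurable pair $t=(t_0(x),t_1(x))$ with
\[
        t_0+t_1=\beta,\qquad 0\le t_a\le\alpha_a .
\]
The coordinate $t_a$ ranges from $\tlo_a=(\alpha_a+\beta-1)_+$ to $\thi_a=\min\{\alpha_a,\beta\}$, and
\begin{equation}\label{eq:range}
        \tlo_a+\thi_{1-a}=\beta,\qquad \thi_0+\thi_1>\beta .
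\end{equation}
In particular, a measurable pair with sum $\beta$ is an allocation as soon as $t_a\ge\tlo_a$ for both $a$.

Let $M_a$ and $m_a$ be the larger and the smaller of $\ell_a\Lam$ and $u_a/\Lam$. For $p\in[0,1]$ and $t_a\in[\tlo_a,\thi_a]$, define
\begin{equation}\label{eq:H}
\begin{aligned}
H_a(p,t_a)=\min\Big\{\,&u_a\Lam p,\quad M_ap+\Big(\Lam-\frac{M_a}{u_a}\Big)t_a,\\
&1-m_a(1-p)+\Big(\frac{m_a}{\ell_a}-\frac1\Lam\Big)(1-\alpha_a-\beta+t_a),\quad
1-\frac{\ell_a}{\Lam}(1-p)\Big\}.
\end{aligned}
\end{equation}
Averaging over the target covariates gives the set functions
\[
        \Psi_{a,t}(B)=E_0H_a\{P_{a,X}(B),t_a(X)\},\qquad
        \Psi_a(B)=E_0G_a\{P_{a,X}(B)\}.
\]
For real outcomes, set
\[
        \psi^+_{a,t}(y)=\Psi_{a,t}((-\infty,y]),\qquad
        \psi^-_{a,t}(y)=1-\Psi_{a,t}((y,\infty)).
\]
The same formulas with $\Psi_a$ give Wang's envelopes $\psi^\pm_a$.

\subsection{Sensitivity model}

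Write $K_{a,x}$ for the target law of $Y^a$ given $X=x$. The first model is that of \citet{Wang2026}, in the form given by Lemmas 1 and 2 there.

\begin{definition}[Armwise model]
The kernels $(K_0,K_1)$ are \emph{armwise admissible} if, for each $a$, there are measurable functions $h_a(x,y)\in[\ell_a,u_a]$ and $r_a(x,y)\in[\Lam^{-1},\Lam]$ such that $h_aP_{a,x}$ and $K_{a,x}=r_ah_aP_{a,x}$ are probability measures for a.e.\ $x$.
\end{definition}

For the second model, let $W=(U,Y^0,Y^1)$, where $U$ is a hidden variable in any standard Borel space. A \emph{structure} $(S,g,r)$ consists of the source law $S_x$ of $W$ given $X=x$, treatment probabilities $g_a(w,x)$ summing to one, and a target-to-source likelihood ratio $r(w,x)\ge0$. It reproduces the data and generates the kernels $K_a$ if, for a.e.\ $x$ and all $a$ and $B$,
\begin{equation}\label{eq:structure}
        \int\ind(y^a\in B)\,g_a\,dS_x=e_aP_{a,x}(B),\quad
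        \int r\,dS_x=1,\quad
        K_{a,x}(B)=\int\ind(y^a\in B)\,r\,dS_x .
\end{equation}
On an exceptional set of covariate values, the structure can be completed by taking $g=e$ and $r=1$.

\begin{definition}[Coupled model]
The kernels $(K_0,K_1)$ are \emph{coupled admissible} if they are generated by a structure satisfying \eqref{eq:structure} and
\begin{equation}\label{eq:coupled}
        \Gam^{-1}\le\frac{g_1/g_0}{e_1/e_0}\le\Gam,\qquad \Lam^{-1}\le r\le\Lam .
\end{equation}
\end{definition}

The identified sets $\Farm$ and $\Fcpl$ consist of the pairs $(F_0,F_1)$ with $F_a=E_0K_{a,X}$ for admissible kernels.

The odds bound in \eqref{eq:coupled} is equivalent to $\ell_a\le e_a/g_a\le u_a$, so all the bounds survive conditional averaging of $g$ and $r$ under $S$. Averaging given $(X,Y^0,Y^1)$ shows that $U$ can be dropped without changing $\Fcpl$. Averaging given $(X,Y^a)$ shows that coupled admissible kernels are armwise admissible, so $\Fcpl\subseteq\Farm$. The coupled model is the relevant one when $\Gam$ and $\Lam$ are elicited as bounds on what unmeasured characteristics can do to treatment choice and to population membership.

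We also use the \emph{target uptake} $e^T(x)=\int g_1r\,dS_x$. It is the share of target units that would be treated if they chose treatment by the source rule $g$.

\section{Theory}

We first characterize the identified sets of laws, then pass to quantiles, and finally allow more than two treatments. All proofs are in the appendices.

\subsection{Sharp identification: setwise envelopes and a budget inequality}

Restriction \eqref{eq:coupled} confines $(g,r)$ to a rectangle. Label its corners by $z=(j,v)\in\{0,1\}^2$, with
\[
        g^z_j=e_j/u_j,\qquad g^z_{1-j}=e_{1-j}/\ell_{1-j},\qquad r^z=\Lam^{2v-1}.
\]
Thus $j$ is the arm that a unit tends to avoid, and $v=1$ marks units over-represented in the target. An allocation defines the law $\pi$ on the corners shown in Table~\ref{tab:states}. By \eqref{eq:identities}, the mean of $(g^z,r^z)$ under $\pi$ is $(e,1)$.

\begin{table}[ht]
\centering
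\caption{The four latent states, as seen from arm $a$.}\label{tab:states}
\begin{tabular}{cccc}
\toprule
State $z$ & Source mass $\pi_z$ & $e_a/g^z_a$ & $r^z$\\
\midrule
$(a,1)$ & $t_a$ & $u_a$ & $\Lam$\\
$(a,0)$ & $\alpha_a-t_a$ & $u_a$ & $\Lam^{-1}$\\
$(1-a,1)$ & $\beta-t_a$ & $\ell_a$ & $\Lam$\\
$(1-a,0)$ & $1-\alpha_a-\beta+t_a$ & $\ell_a$ & $\Lam^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

The first lemma shows that these states suffice, and that the arms decouple once $\pi$ is fixed. We state it for any finite arm set $\calA$ and state set $\calZ$. A \emph{split} of a kernel $P_x$ with masses $\mu(x)$ is a family of measurable functions $\omega^z(x,y)\ge0$ with $\sum_z\omega^z=1$ and $\int\omega^z\,dP_x=\mu^z(x)$ for a.e.\ $x$.

\begin{lemma}[Finite latent reduction]\label{lem:reduction}
For $z\in\calZ$, let $g^z(x)$ be a positive probability vector on $\calA$ and let $r^z(x)>0$, both measurable. Call a measurable probability vector $\pi(x)$ on $\calZ$ \emph{balanced} if $\sum_z\pi_z(g^z,r^z)=(e,1)$ a.e., and put
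\[
        \mu^z_a=\pi_zg^z_a/e_a,\qquad k^z_a=r^ze_a/g^z_a .
\]
\begin{enumerate}
\item Suppose a structure satisfies \eqref{eq:structure} and $(g,r)=\sum_z\xi_z(g^z,r^z)$ for a measurable probability vector $\xi(w,x)$. Then $\pi_z=\int\xi_z\,dS_x$ is balanced, and each arm has a split $\omega_a$ of $P_{a,x}$ with masses $\mu_a$ such that
\begin{equation}\label{eq:splitK}
        K_{a,x}=\Big(\sum_zk^z_a\omega^z_a\Big)P_{a,x}.
\end{equation}
\item Conversely, take any balanced $\pi$ and any such splits, chosen separately for each arm. The kernels \eqref{eq:splitK} are generated by a structure satisfying \eqref{eq:structure} in which $U\sim\pi(x)$ and $(g,r)=(g^U,r^U)$.
\end{enumerate}
\end{lemma}

The next lemma describes all laws that splits can produce. For $B\subseteq\calX\times\calY$, let $B_x$ denote its section at $x$.

\begin{lemma}[Setwise characterization of splits]\label{lem:setwise}
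Let $P_x$ be a kernel, $\mu(x)$ a measurable probability vector on $\calZ$, and $k^z(x)\ge0$ bounded measurable functions with $\sum_z\mu^zk^z=1$. Put $\mathbb P=P^X_0\otimes P_x$ and $\mathbb Q_\omega=(\sum_zk^z\omega^z)\mathbb P$, and define
\[
        H_x(p)=\max\Big\{\sum_zk^zb^z:\ 0\le b^z\le\mu^z,\ \sum_zb^z=p\Big\}.
\]
\begin{enumerate}
\item $H_x(p)=\min_{c\in\{k^z:z\in\calZ\}}\{cp+\sum_z\mu^z(k^z-c)_+\}$.
\item For every measurable real function $f(x,y)$, one split satisfies $\mathbb Q_\omega(B)=E_0H_X\{P_X(B_X)\}$ for all sets $B=\{f>c\}$ and $B=\{f\ge c\}$.
\item A probability $\mathbb Q$ on a sub-$\sigma$-field $\mathcal G$ of $\calX\times\calY$ is the restriction of some $\mathbb Q_\omega$ if and only if $\mathbb Q(B)\le E_0H_X\{P_X(B_X)\}$ for all $B\in\mathcal G$.
\end{enumerate}
\end{lemma}

For the four states, this function is \eqref{eq:H}. Its comparison with $G_a$ is governed by
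\begin{equation}\label{eq:n}
        n_a(p)=\min\{C_a(p),\ \thi_a,\ \alpha_a+\beta-C_a(p)\}.
\end{equation}

\begin{lemma}[Four-state envelope]\label{lem:H}
For the states in Table~\ref{tab:states}, the function of Lemma~\ref{lem:setwise} in arm $a$ is $H_a(\cdot,t_a)$, and
\[
        p\le H_a(p,t_a)\le G_a(p).
\]
The second inequality is an equality if $t_a\ge n_a(p)$. When $\Gam,\Lam>1$, it is an equality only in that case. In particular $H_a(\cdot,\thi_a)=G_a$. If $\min\{\Gam,\Lam\}=1$, then $H_a(\cdot,t_a)=G_a$ for every $t_a$.
\end{lemma}

We can now state the main theorem.

\begin{theorem}[Exact identified sets]\label{thm:main}
Let $F_0$ and $F_1$ be probability measures on $\calY$.
\begin{enumerate}
\item $(F_0,F_1)\in\Fcpl$ if and only if, for some allocation $t$,
\begin{equation}\label{eq:main}
        F_a(B)\le\Psi_{a,t}(B)\qquad\text{for all Borel }B\subseteq\calY\text{ and }a=0,1.
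\end{equation}
A hidden variable with four values suffices to generate every such pair.
\item $(F_0,F_1)\in\Farm$ if and only if $F_a(B)\le\Psi_a(B)$ for all Borel $B$ and both $a$. The sets $\Farm$ and $\Fcpl$ have the same projection on each arm.
\item For every allocation $t$ and all measurable real functions $f_0,f_1$ on $\calY$, some pair satisfying \eqref{eq:main} has equality on all sets $\{f_a>c\}$ and $\{f_a\ge c\}$, in both arms. For real outcomes, all four pairs $(\psi^\pm_{0,t},\psi^\pm_{1,t})$ therefore belong to $\Fcpl$.
\item If $\Gam,\Lam>1$, the pairs satisfying \eqref{eq:main} for a given $t$ are exactly those generated by coupled structures with target uptake
\begin{equation}\label{eq:uptake}
        e^T=e_1\big\{\Lam^{-1}+(\Lam-\Lam^{-1})(t_1/u_1+t_0/\ell_1)\big\}\quad\text{a.e.}
\end{equation}
\end{enumerate}
\end{theorem}

Part (ii) on half-lines gives $\psi^-_a\le F_a\le\psi^+_a$, and part (iii) with $t_a=\thi_a$ attains either envelope. This is Theorem~1 of \citet{Wang2026}, now with attainment inside the coupled model. Part (iv) gives the allocation a meaning: it is a reparametrization of target uptake. If uptake is known, the identified set is a product and has closed-form envelopes $\psi^\pm_{a,t}$.

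For conditional laws, the allocation can be removed altogether. Given a density $k_a=dK_{a,x}/dP_{a,x}$, define the \emph{demand} of arm $a$ by
\begin{equation}\label{eq:demand}
        d_a(x)=\max\left\{\frac{\int(k_a-M_a)_+\,dP_{a,x}}{\Lam-M_a/u_a},\quad
        \alpha_a+\beta-1+\frac{\int(m_a-k_a)_+\,dP_{a,x}}{m_a/\ell_a-\Lam^{-1}}\right\}.
\end{equation}
Both denominators are positive when $\Gam,\Lam>1$.

\begin{theorem}[Budget inequality]\label{thm:budget}
Let $\Gam,\Lam>1$. Probability kernels $(K_0,K_1)$ are coupled admissible if and only if, for a.e.\ $x$, they have densities with $\ell_a/\Lam\le k_a\le u_a\Lam$ and
\[
        d_0(x)+d_1(x)\le\frac1{1+\Lam}.
\]
They are armwise admissible if and only if the same density bounds hold and $d_a(x)\le\thi_a(x)$ for each $a$ and a.e.\ $x$.
\end{theorem}

The armwise model thus caps each demand separately, and by \eqref{eq:range} the two caps together exceed the coupled budget. This has the following consequence.

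\begin{corollary}[When the arms decouple]\label{cor:dichotomy}
If $\min\{\Gam,\Lam\}=1$, then $\Fcpl=\Farm$. Suppose instead that $\Gam,\Lam>1$, that outcomes are real, and that $P_{0,X}$ and $P_{1,X}$ are both atomless with positive $P^X_0$-probability. Then none of the four pairs $(\psi^\pm_0,\psi^\pm_1)$ belongs to $\Fcpl$.
\end{corollary}

\begin{remark}[Coupling the confounding layer alone]\label{rem:one}
Applied with $\Lam=1$, the proof of Theorem~\ref{thm:main} shows that any two armwise source laws $h_aP_{a,x}$ arise from one structure obeying the odds bound in \eqref{eq:coupled}. Hence conditioning treatment on both potential outcomes, while leaving the shift restriction armwise, does not shrink $\Farm$.
\end{remark}

Sharp bounds on linear contrasts need only a scalar optimization at each covariate value.

\begin{corollary}[Linear contrasts]\label{cor:linear}
The set $\Fcpl$ is convex. For bounded measurable $f_0,f_1\ge0$,
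\[
        \max_{\Fcpl}\sum_a\int f_a\,dF_a
        =E_0\max_{t}\sum_a\int_0^\infty H_a\{P_{a,X}(f_a>c),t_a\}\,dc,
\]
where the inner maximum is over allocations at the given covariate value.
\end{corollary}

For outcomes in $[0,1]$, taking $f_1(y)=y$ and $f_0(y)=1-y$ and subtracting one gives the sharp upper bound on the target average effect.

\subsection{Quantile inversion and exact QTE sets}

Fix $\tau\in(0,1)$. The $\tau$-quantile of a CDF $F$ is $\inf\{y:F(y)\ge\tau\}$. Let $q^-_{a,t}$, $q^+_{a,t}$, $q^-_a$, $q^+_a$ and $\bar q_a$ be the $\tau$-quantiles of $\psi^+_{a,t}$, $\psi^-_{a,t}$, $\psi^+_a$, $\psi^-_a$ and $\bar P_a$, respectively. Lemma~\ref{lem:H} gives
\[
        q^-_a\le q^-_{a,t}\le\bar q_a\le q^+_{a,t}\le q^+_a .
\]
Gaps in the support are recorded by
\[
        D_a=\{y:\bar P_a((y-\epsilon,y])>0\text{ for all }\epsilon>0\}.
\]
To a candidate quantile $y_a$ we attach an event and a level,
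\[
        (B_a,\tau_a)=
        \begin{cases}
        ((-\infty,y_a],\ \tau)&\text{if }y_a\le\bar q_a,\\
        ([y_a,\infty),\ 1-\tau)&\text{if }y_a>\bar q_a .
        \end{cases}
\]
Set $\iota_a=1$ if $y_a>\bar q_a$ and $\bar P_a((y_a-\epsilon,y_a))=0$ for some $\epsilon>0$. Otherwise set $\iota_a=0$.

\begin{theorem}[Exact quantile and QTE sets]\label{thm:quantile}
\leavevmode
\begin{enumerate}
\item The identified set of $(Q_0(\tau),Q_1(\tau))$ is $\prod_a(D_a\cap[q^-_a,q^+_a])$ in the armwise model and $\bigcup_t\prod_a(D_a\cap[q^-_{a,t},q^+_{a,t}])$ in the coupled model. The exact QTE sets are their images under $(y_0,y_1)\mapsto y_1-y_0$.
\item A point $(y_0,y_1)\in D_0\times D_1$ belongs to the coupled set if and only if there is $\epsilon>0$ such that, for all $\lambda_0,\lambda_1\ge0$ with $\lambda_0+\lambda_1=1$,
\begin{equation}\label{eq:dual}
        E_0\max_t\sum_a\lambda_aH_a\{P_{a,X}(B_a),t_a\}\ \ge\ \sum_a\lambda_a(\tau_a+\epsilon\iota_a).
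\end{equation}
\item If each $\bar P_a$ has an interval as its support, then the QTE set is a compact interval in both models.
\end{enumerate}
\end{theorem}

The inner maximum in \eqref{eq:dual} requires no numerical search. Each $H_a(p,\cdot)$ is piecewise affine with at most two kinks, so it suffices to compare at most six allocations: two endpoints and four kinks. Part (i) dispenses with the connectedness assumption of \citet{Wang2026}, and part (iii) shows that the assumption holds automatically for interval supports.

We next determine when coupling moves the armwise upper endpoint $q^+_1-q^-_0$. The lower endpoint is covered by exchanging the arms.

\begin{theorem}[Strict improvement of the QTE endpoints]\label{thm:survive}
Let $\Gam,\Lam>1$, and suppose each $\bar P_a$ is atomless with an interval as its support. The largest QTE in the coupled model equals $q^+_1-q^-_0$ if and only if
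\begin{equation}\label{eq:survive}
        n_0\{P_{0,x}((-\infty,q^-_0])\}+n_1\{P_{1,x}([q^+_1,\infty))\}\le\beta
        \qquad\text{for a.e.\ }x.
\end{equation}
Otherwise it is strictly smaller.
\end{theorem}

Without covariates, the criterion does not depend on the outcome distributions.

\begin{corollary}[The improved quantile levels]\label{cor:levels}
In Theorem~\ref{thm:survive}, suppose there are no covariates, and put
\[
        \tau^*_a=\Lam\max\Big\{\alpha_a+\beta-1,\ \frac{\alpha_a}{1+\Lam^2}\Big\}.
\]
Coupling strictly lowers the upper endpoint if and only if $\tau^*_0<\tau<1-\tau^*_1$. It strictly raises the lower endpoint if and only if $\tau^*_1<\tau<1-\tau^*_0$. Each range has length greater than $1/(1+\Lam)$. If $e_1=1/2$, then $\tau^*_0=\tau^*_1=\Lam/\{2(1+\Lam^2)\}<1/4$.
\end{corollary}

\subsection{Multi-valued treatments}

Let $\calA$ be any finite set, and let $W$ contain all the potential outcomes. Take $(g^z,r^z)_{z\in\calZ}$ as in Lemma~\ref{lem:reduction}, with each $k^z_a$ bounded. Replace \eqref{eq:coupled} by the requirement that $(g,r)$ lie in the convex hull of these points.

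\begin{theorem}[Any number of arms]\label{thm:multi}
In this model, target laws $(F_a)_{a\in\calA}$ are jointly attainable if and only if some balanced $\pi$ satisfies, for all $a$ and all Borel $B$,
\[
        F_a(B)\le E_0\min_{c\in\{k^z_a:z\in\calZ\}}\Big\{cP_{a,X}(B)+\sum_z\pi_z\big(r^z-c\,g^z_a/e_a\big)_+\Big\}.
\]
The restrictions $g_a/e_a\le\Gam g_b/e_b$ for all $a,b$ and $\Lam^{-1}\le r\le\Lam$ are the case in which $z=(J,v)$ with $J\subseteq\calA$ and $v\in\{0,1\}$, $g^z_a\propto e_a\Gam^{\ind(a\in J)}$, and $r^z=\Lam^{2v-1}$.
\end{theorem}

\section{Numerical illustration}\label{sec:example}

The following design can be solved exactly, so no simulation is involved.

\begin{proposition}[Median effect in a balanced design]\label{prop:example}
Suppose there are no covariates, $e_1=1/2$, and the observed outcomes are uniform on $[0,1]$ in arm $0$ and on $[\delta,1+\delta]$ in arm $1$. The identified set for $\Delta(1/2)$ is $[\delta-L,\delta+L]$, where in the two models
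\[
        L^{\mathrm{arm}}=1-\frac{2}{\Lam(1+\Gam)},\qquad
        L^{\mathrm{cpl}}=1-\frac2{1+\Gam}\min\Big\{1,\ \frac{\Gam+\Lam}{\Lam(1+\Lam)}\Big\}.
\]
In particular, $L^{\mathrm{cpl}}=(\Gam-1)/(\Gam+1)$ whenever $\Lam\le\sqrt\Gam$.
\end{proposition}

\begin{table}[ht]
\centering
\caption{Exact half-widths of the median-effect interval.}\label{tab:example}
\begin{tabular}{lccccc}
\toprule
$(\Gam,\Lam)$ & $(2,1)$ & $(1,3/2)$ & $(2,3/2)$ & $(4,1)$ & $(4,2)$\\
\midrule
Armwise & $1/3$ & $1/3$ & $5/9$ & $3/5$ & $4/5$\\
Coupled & $1/3$ & $1/3$ & $17/45$ & $3/5$ & $3/5$\\
\bottomrule
\end{tabular}
\end{table}

At $(\Gam,\Lam)=(2,3/2)$, Table~\ref{tab:example} shows a reduction in width of $32\%$. If $\delta=1/2$, the armwise interval $[-1/18,19/18]$ contains zero and the coupled interval $[11/90,79/90]$ does not. The breakdown frontier also changes shape. For $0<\delta<1$, the coupled frontier contains the whole segment $\Gam=(1+\delta)/(1-\delta)$, $1\le\Lam\le\sqrt\Gam$, along which extra outcome shift has no effect on robustness.

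The exact set is also more informative than the envelopes within the armwise model. At $(2,3/2)$ we have $G_0(p)=\min\{9p/4,\,p+1/3,\,(1+p)/2\}$. Hence $\psi^-_0(1/2)=1/4$ and $\psi^+_0(1/2)=3/4$, and the envelopes give no positive lower bound on the interquartile range of $Y^0$. Applying Theorem~\ref{thm:main}(ii) to the interval between the quartiles shows that its length is at least $G_0^{-1}(1/2)=2/9$. This is attained by the density equal to $9/4$ on $[7/18,11/18]$ and $9/14$ on the rest of $[0,1]$. That law is admissible because the largest mass it gives to a set of length $p$ is the linear interpolant of $(0,0)$, $(2/9,1/2)$ and $(1,1)$, which lies below the concave function $G_0$.

\section{Discussion}

The nested CDF envelopes are one slice of a setwise description that determines every admissible target law. In the coupled model the two arms interact through a single function of the covariates, the target uptake. This explains why each envelope stays sharp while contrasts between arms can become strictly narrower.

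Three limitations should be noted. First, the narrower QTE intervals rest on the coupled restriction, which is stronger than the armwise one. The endpoints of \citet{Wang2026} are sharp in the model for which they were stated. Second, our results concern identification. Any confidence set covering the armwise hull also covers the coupled set, but we do not develop efficient inference for the coupled endpoints. Third, we characterize the marginal laws of the potential outcomes, and not the law of the individual effect $Y^1-Y^0$.

\appendix

\section{Proofs for sharp identification}

All spaces are standard Borel, so densities of kernels can be chosen jointly measurable.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
(i) Taking $B=\calY$ in \eqref{eq:structure} shows that $\pi$ is balanced. Define $N^z_{a,x}(B)=\int\ind(y^a\in B)\,\xi_z\,dS_x$, a measure of total mass $\pi_z$. By \eqref{eq:structure},
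\[
        \sum_zg^z_aN^z_{a,x}=e_aP_{a,x},\qquad \sum_zr^zN^z_{a,x}=K_{a,x}.
\]
The first identity shows that $N^z_{a,x}\ll P_{a,x}$ and that $\omega^z_a=(g^z_a/e_a)\,dN^z_{a,x}/dP_{a,x}$ is a split with masses $\mu_a$. The second is then \eqref{eq:splitK}.

(ii) Draw $U\sim\pi(x)$. Given $U=z$, draw the $Y^a$ independently with laws $\omega^z_aP_{a,x}/\mu^z_a$. States with $\pi_z=0$ can be ignored, since $\omega^z_a=0$ almost everywhere for them. With $(g,r)=(g^U,r^U)$,
\[
        \int\ind(y^a\in B)\,g_a\,dS_x=\sum_z\frac{\pi_zg^z_a}{\mu^z_a}\int_B\omega^z_a\,dP_{a,x}=e_aP_{a,x}(B).
\]
The same computation with $r$ in place of $g_a$ gives \eqref{eq:splitK}, because $\pi_zr^z/\mu^z_a=k^z_a$. Finally $\int r\,dS_x=1$ because $\pi$ is balanced.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:setwise}]
Order the states by decreasing $k^z(x)$, breaking ties by a fixed order. Partition $[0,1]$ into consecutive intervals $I_z(x)$ of lengths $\mu^z(x)$ in that order. Their endpoints are measurable in $x$.

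(i) For any feasible $b$ and any real $c$,
\[
        \sum_zk^zb^z=cp+\sum_z(k^z-c)b^z\le cp+\sum_z\mu^z(k^z-c)_+ .
\]
Equality holds when $b^z=|I_z\cap[0,p]|$ and $c=k^{z'}$ for a state $z'$ whose closed interval contains $p$. This proves (i) and shows that this $b$ is a maximizer.

(ii) For $\eta\in[0,1]$, put
\[
        \zeta(x,y,\eta)=P_x\{f(x,\cdot)>f(x,y)\}+\eta\,P_x\{f(x,\cdot)=f(x,y)\}.
\]
If $y\sim P_x$ and $\eta$ is uniform and independent of $y$, then $\zeta$ is uniform on $[0,1]$; this is the distributional transform \citep{Ruschendorf2009}. Hence $\omega^z(x,y)=|\{\eta:\zeta(x,y,\eta)\in I_z(x)\}|$ is a split with masses $\mu$. Let $B$ be $\{f>c\}$ or $\{f\ge c\}$, and let $p=P_x(B_x)$. Then $\zeta\le p$ on $B_x$ and $\zeta\ge p$ off $B_x$. So $\int_{B_x}\omega^z\,dP_x=|I_z\cap[0,p]|$, which is the maximizer from (i). Integrating over $x$ proves (ii).

(iii) For any split, $b^z=\int_{B_x}\omega^z\,dP_x$ is feasible for $H_x\{P_x(B_x)\}$. This gives necessity.

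For sufficiency, note that $H_x(p)\le p\max_zk^z$. So $\mathbb Q$ has a bounded $\mathcal G$-measurable density $\varphi$ with respect to $\mathbb P$. The splits form a bounded, closed, convex subset of $L^2(\mathbb P)^{\calZ}$, which is nonempty by (ii) and weakly compact. Its image under the bounded linear map $\omega\mapsto E_{\mathbb P}(\sum_zk^z\omega^z\mid\mathcal G)$ is therefore closed and convex. Suppose $\varphi$ is not in this image. By separation, some $\mathcal G$-measurable $f\in L^2(\mathbb P)$ satisfies $\int f\,d\mathbb Q>\int f\,d\mathbb Q_\omega$ for every split. For the split in (ii), however, the hypothesis gives $\mathbb Q(f>c)\le\mathbb Q_\omega(f>c)$ for all real $c$. Both measures are probabilities under which $f$ is integrable, so $\int f\,d\mathbb Q\le\int f\,d\mathbb Q_\omega$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Drop the arm index. By Table~\ref{tab:states}, the ratios $k^z$ are $u\Lam\ge M\ge m\ge\ell/\Lam$. The largest has mass $\mu^z=t/u$ and the smallest has mass $(1-\alpha-\beta+t)/\ell$. In Lemma~\ref{lem:setwise}(i), the choices $c=u\Lam$ and $c=M$ give the first two terms of \eqref{eq:H}. The choices $c=m$ and $c=\ell/\Lam$ give the other two, since
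\[
        \sum_z\mu^z(k^z-c)_+=1-c+\sum_z\mu^z(c-k^z)_+ .
\]
The feasible choice $b=p\mu$ gives $H\ge p$.

To compare with $G$, take sets $J,V\subseteq[0,1]$ with $|J|=\alpha$, $|V|=\beta$ and $|J\cap V|=t$. Let $h=u$ on $J$ and $h=\ell$ elsewhere. Let $r=\Lam$ on $V$ and $r=\Lam^{-1}$ elsewhere. Then $\int h^{-1}=\int r=1$, and the definition of $H$ becomes
\[
        H(p,t)=\max\Big\{\int_Er:\ E\subseteq[0,1],\ \int_Eh^{-1}=p\Big\}.
\]
For such $E$ we have $|E|\le up$ and $1-|E|\ge\ell(1-p)$, so $|E|\le C(p)$. Likewise $\int_Er\le T(|E|)$. Hence $H\le G$.

Call two sets nested if one contains the other up to a null set. We have $|E|=C(\int_Eh^{-1})$ if $E$ and $J$ are nested, and only then if $\Gam>1$. Similarly $\int_Er=T(|E|)$ if $E$ and $V$ are nested, and only then if $\Lam>1$. Both $C$ and $T$ are strictly increasing. Thus $H(p,t)=G(p)$ if some set of measure $s=C(p)$ is nested with both $J$ and $V$, and only then if $\Gam,\Lam>1$. There are three cases.
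\begin{itemize}
\item If $s\le\min\{\alpha,\beta\}$, the set must lie in $J\cap V$. It exists exactly when $t\ge s$.
\item If $s\ge\max\{\alpha,\beta\}$, it must contain $J\cup V$. It exists exactly when $t\ge\alpha+\beta-s$.
\item Otherwise it must lie between $J$ and $V$. It exists exactly when $t=\thi$.
\end{itemize}
In each case the condition is $t\ge n(p)$. Since $n\le\thi$, we get $H(\cdot,\thi)=G$. If $\Gam=1$ or $\Lam=1$, both coefficients of $t$ in \eqref{eq:H} vanish, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a coupled structure. Write $g=\sum_j\xi'_j\,g^{(j,\cdot)}$ and $r=\sum_v\xi''_v\,r^{(\cdot,v)}$ as convex combinations of their two extreme values. If $\Gam>1$, the weights $\xi'$ are unique, and $\int g\,dS_x=e$ with \eqref{eq:identities} gives $\int\xi'_j\,dS_x=\alpha_j$. If $\Gam=1$, choose $\xi'_j=\alpha_j$. In the same way $\int\xi''_1\,dS_x=\beta$.

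Put $\xi_{(j,v)}=\xi'_j\xi''_v$. The resulting $\pi$ has the form in Table~\ref{tab:states}, with allocation $t_a=\pi_{(a,1)}$. By Lemma~\ref{lem:reduction}(i), the kernels have the form \eqref{eq:splitK}. Conversely, by Lemma~\ref{lem:reduction}(ii), every allocation and every pair of splits comes from a four-state coupled structure.

Now apply Lemmas~\ref{lem:setwise}(iii) and \ref{lem:H} in each arm. With $\mathcal G=\sigma(Y)$ this proves (i). With $\mathcal G$ the full $\sigma$-field, it shows that kernels are coupled admissible if and only if, for some allocation,
\begin{equation}\label{eq:kernel}
        E_0K_{a,X}(B_X)\le E_0H_a\{P_{a,X}(B_X),t_a(X)\}
        \quad\text{for all measurable }B\subseteq\calX\times\calY
\end{equation}
and both $a$. Part (iii) is Lemma~\ref{lem:setwise}(ii), applied in each arm. For real outcomes, take $f_a(y)=\pm y$.

For (ii), let $K_a$ be armwise admissible. Bounding $h_a$ on a set $B$ and on its complement gives $(h_aP_{a,x})(B)\le C_a\{P_{a,x}(B)\}$. Doing the same for $r_a$ gives $K_{a,x}(B)\le G_a\{P_{a,x}(B)\}$. Hence $F_a\le\Psi_a$, and \eqref{eq:kernel} holds in arm $a$ with $t_a=\thi_a$.

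Conversely, suppose $F_a\le\Psi_a$. Choose $t_a=\thi_a$ and $t_{1-a}=\tlo_{1-a}$. By Lemma~\ref{lem:H}, the law $F_a$ in arm $a$ and the law $\bar P_{1-a}$ in the other arm satisfy \eqref{eq:main}. So $F_a$ is a coordinate of a pair in $\Fcpl\subseteq\Farm$. Since $\Farm$ is a product set, (ii) follows. The same argument, with $P_{1-a,x}$ in the other arm, shows that kernels are armwise admissible if and only if \eqref{eq:kernel} holds with $t_a=\thi_a$ in each arm.

For (iv), the product form of $\xi$ gives $g_1r=\sum_z\xi_zg^z_1r^z$. So the original structure has uptake $\sum_z\pi_zg^z_1r^z$, and so does the four-state structure built from the same $t$. This sum equals \eqref{eq:uptake}. When $\Gam,\Lam>1$ it is strictly decreasing in $t_1=\beta-t_0$, so uptake determines the allocation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Fix an allocation and an arm, and write the four terms of \eqref{eq:H} as $c(x)p+b(x)$. We claim that \eqref{eq:kernel} holds if and only if $K_{a,x}$ has a density $k_a$ satisfying
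\begin{equation}\label{eq:stoploss}
        \int(k_a-c)_+\,dP_{a,x}\le b\qquad\text{for a.e.\ }x\text{ and each of the four terms.}
\end{equation}
If \eqref{eq:stoploss} holds, then $K_{a,x}(B_x)\le cP_{a,x}(B_x)+b$ for each term, which gives \eqref{eq:kernel}. Conversely, \eqref{eq:kernel} and $H_a(0,\cdot)=0$ imply that a density exists. Apply \eqref{eq:kernel} to $B=\{(x,y):x\in N,\ k_a(x,y)>c(x)\}$ for a measurable set $N$. This gives
\[
        E_0\Big[\ind(X\in N)\Big\{\int(k_a-c)_+\,dP_{a,X}-b\Big\}\Big]\le0 .
\]
Since $N$ is arbitrary, \eqref{eq:stoploss} follows.

For the last two terms, use $\int(k_a-c)_+\,dP_{a,x}=1-c+\int(c-k_a)_+\,dP_{a,x}$. The first and fourth inequalities in \eqref{eq:stoploss} then say $\ell_a/\Lam\le k_a\le u_a\Lam$. The second and third together say $t_a\ge d_a$.

An allocation with $t_a\ge d_a$ in both arms forces $d_0+d_1\le\beta$. Conversely, \eqref{eq:demand} gives $d_a\ge\tlo_a$. So if $d_0+d_1\le\beta$, then $(\beta-d_1,d_1)$ is such an allocation. The armwise statement is the case $t_a=\thi_a$.
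\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If $\min\{\Gam,\Lam\}=1$, then $\Psi_{a,t}=\Psi_a$ by Lemma~\ref{lem:H}, and Theorem~\ref{thm:main} gives the first claim.

Let $\Gam,\Lam>1$, and suppose a pair of envelopes satisfies \eqref{eq:main} with allocation $t$. In arm $a$, let $B_y=(-\infty,y]$ if the envelope is $\psi^+_a$, and $B_y=(y,\infty)$ if it is $\psi^-_a$. Then $\Psi_a(B_y)=F_a(B_y)\le\Psi_{a,t}(B_y)$. By Lemma~\ref{lem:H}, for a.e.\ $x$ we have $t_a\ge n_a\{P_{a,x}(B_y)\}$ for all rational $y$. When $P_{a,x}$ is atomless, the values $P_{a,x}(B_y)$ are dense in $[0,1]$. The function $n_a$ is continuous and equals $\thi_a$ where $C_a(p)=\thi_a$. Hence $t_a=\thi_a$ for both arms on a set of positive probability, contradicting \eqref{eq:range}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Allocations form a convex set and $H_a$ is concave in $t_a$, so \eqref{eq:main} is preserved under mixtures. The upper bound follows from $\int f_a\,dF_a=\int_0^\infty F_a(f_a>c)\,dc$ and \eqref{eq:main}. The inner objective is measurable in $x$ and continuous in $t$ on a compact segment with measurable endpoints, so it has a measurable maximizer. Theorem~\ref{thm:main}(iii) with this allocation attains the bound.
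\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Given a structure in the model, let $\xi(w,x)$ be the probability vector of least Euclidean norm with $\sum_z\xi_z(g^z,r^z)=(g,r)$. It is the limit, as $\epsilon\downarrow0$, of the unique minimizer over the simplex of
\[
        \Big\|\sum_z\xi_z(g^z,r^z)-(g,r)\Big\|^2+\epsilon\|\xi\|^2 .
\]
That minimizer is continuous in $(g,r)$ and the points $(g^z,r^z)$, so $\xi$ is measurable. Lemmas~\ref{lem:reduction} and \ref{lem:setwise} now give both directions, using $\mu^z_a(k^z_a-c)_+=\pi_z(r^z-c\,g^z_a/e_a)_+$.

For the final claim, the pairwise bounds say that $(g_a/e_a)_a$ is a positive multiple of a point in the cube $[1,\Gam]^{\calA}$. Thus $g$ is a nonnegative combination of the vectors $(e_a\Gam^{\ind(a\in J)})_a$. Since $g$ sums to one, it is a convex combination of their normalizations. Conversely, each normalization satisfies the pairwise bounds, which are linear in $g$. The restriction on $r$ multiplies this polytope by an interval, and $k^z_a\le\Gam\Lam$.
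\end{proof}

\section{Proofs for quantile sets}

We use two facts. First, every admissible $F_a$ satisfies $\bar P_a/(\Gam\Lam)\le F_a\le\Gam\Lam\bar P_a$, so it has the same null sets as $\bar P_a$. Second, the allocations form a bounded, closed, convex subset of $L^2(P^X_0)^2$, which is weakly sequentially compact. On this set, $t\mapsto\Psi_{a,t}(B)$ is concave and Lipschitz, and hence weakly upper semicontinuous.

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
(i) Fix $t$ and $a$, and let $F$ satisfy \eqref{eq:main} in arm $a$. Then $\psi^-_{a,t}\le F\le\psi^+_{a,t}$, so its quantile $y$ lies in $[q^-_{a,t},q^+_{a,t}]$. Also $F(y-\epsilon)<\tau\le F(y)$ for every $\epsilon>0$, so $y\in D_a$.

Conversely, let $y\in D_a\cap[q^-_{a,t},q^+_{a,t}]$. If $\psi^-_{a,t}(y)\ge\tau$, then $y=q^+_{a,t}$, which is attained by $\psi^-_{a,t}$. Otherwise $\psi^-_{a,t}(y)<\tau\le\psi^+_{a,t}(y)$, and some mixture $F$ of the two envelopes has $F(y)=\tau$. This mixture satisfies \eqref{eq:main}. Since $y\in D_a$, we have $F(y')<\tau$ for all $y'<y$, so its quantile is $y$.

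For fixed $t$, the arms are unrelated in \eqref{eq:main}. Taking the product over $a$ and the union over $t$ gives the coupled set. Taking $t_a=\thi_a$ in each arm gives the armwise set.

(ii) If $y_a\le\bar q_a$, then $y_a\in[q^-_{a,t},q^+_{a,t}]$ exactly when $\psi^+_{a,t}(y_a)\ge\tau$. If $y_a>\bar q_a$, the condition is that $\psi^-_{a,t}(y')<\tau$ for all $y'<y_a$. When $\iota_a=0$, every interval $(y_a-\epsilon,y_a)$ has positive mass, so this means $\psi^-_{a,t}(y_a-)\le\tau$. When $\iota_a=1$, the CDF is constant just to the left of $y_a$, so it means $\psi^-_{a,t}(y_a-)<\tau$. By dominated convergence, $\psi^-_{a,t}(y_a-)=1-\Psi_{a,t}([y_a,\infty))$. In all cases,
\begin{equation}\label{eq:event}
        y_a\in[q^-_{a,t},q^+_{a,t}]
        \iff \Psi_{a,t}(B_a)\ge\tau_a+\epsilon\iota_a\ \text{ for some }\epsilon>0 .
\end{equation}
Let $\mathcal V$ be the set of $v\in\mathbb R^2$ such that some allocation has $v_a\le\Psi_{a,t}(B_a)$ for both $a$. It is convex by concavity, closed by the second fact above, and stable under decreasing either coordinate. By separation, $v\in\mathcal V$ if and only if
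\[
        \sum_a\lambda_av_a\le\sup_t\sum_a\lambda_a\Psi_{a,t}(B_a)
\]
for all nonnegative weights with sum one. A measurable pointwise maximizer exists, so this supremum is the left side of \eqref{eq:dual}. Taking $v_a=\tau_a+\epsilon\iota_a$ proves (ii).

(iii) The points $q^\pm_a$ lie in $D_a$, and hence in the support. Every $y\in(q^-_a,q^+_a]$ then has $\bar P_a((y-\epsilon,y))>0$ for all $\epsilon>0$. So $[q^-_a,q^+_a]\subseteq D_a$ and $\iota_a=0$ on this interval. This settles the armwise case.

The coupled set is a bounded union of rectangles containing $(\bar q_0,\bar q_1)$, so it is connected. To see that it is closed, let points $y^n\to y$ belong to it with allocations $t^n$. Pass to a subsequence along which $t^n$ converges weakly to an allocation $t$. For $\epsilon>0$ and large $n$,
\[
        \Psi_{a,t^n}((-\infty,y_a+\epsilon])\ge\tau,\qquad
        \Psi_{a,t^n}([y_a-\epsilon,\infty))\ge1-\tau .
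\]
By upper semicontinuity the same inequalities hold for $t$. Letting $\epsilon\downarrow0$ and using \eqref{eq:event} shows that $y$ is in the set. The continuous image of a compact connected set in $\mathbb R$ is a compact interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:survive}]
By Theorem~\ref{thm:quantile}(iii), the largest coupled QTE is attained. It equals $q^+_1-q^-_0$ exactly when the pair $(q^-_0,q^+_1)$ is attainable. Put $B_0=(-\infty,q^-_0]$ and $B_1=[q^+_1,\infty)$. The supports are intervals and there are no atoms, so every admissible CDF is continuous and has a unique point at which it equals $\tau$. Hence the pair is attainable exactly when some allocation satisfies
\[
        \Psi_{0,t}(B_0)\ge\tau=\Psi_0(B_0),\qquad
        \Psi_{1,t}(B_1)\ge1-\tau=\Psi_1(B_1).
\]
By Lemma~\ref{lem:H}, this holds if and only if $t_a\ge n_a:=n_a\{P_{a,x}(B_a)\}$ for both $a$ and a.e.\ $x$. Such an allocation forces $n_0+n_1\le\beta$.

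Conversely, assume $n_0+n_1\le\beta$ and let $n'_a=\max\{n_a,\tlo_a\}$. By \eqref{eq:range} and $n_a\le\thi_a$, we have $n_a+\tlo_{1-a}\le\beta$ and $\tlo_0+\tlo_1\le\beta$. So $n'_0+n'_1\le\beta$, and $(\beta-n'_1,n'_1)$ is an allocation of the required kind.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:levels}]
Put $\tau_0=\tau$ and $\tau_1=1-\tau$. Without covariates, $s_a=C_a\{P_a(B_a)\}$ solves $T(s_a)=\tau_a$. Thus
\[
        s_a=\max\{\tau_a/\Lam,\ 1-\Lam(1-\tau_a)\}\le\tau_a,\qquad 1-s_{1-a}=T(\tau_a).
\]
By \eqref{eq:n}, condition \eqref{eq:survive} holds exactly when one of nine sums is at most $\beta$. The three sums of like terms exceed $\beta$, because $s_0+s_1\ge1/\Lam$, $\thi_0+\thi_1>\beta$, and $1+2\beta-s_0-s_1\ge2\beta$. The other six conditions are, for $a=0,1$,
\[
        \text{(I) } s_a\le\alpha_a+\beta-1,\qquad
        \text{(II) } s_a+T(\tau_a)\le\alpha_a,\qquad
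        \text{(III) } \thi_a+T(\tau_a)\le\alpha_a .
\]
Condition (III) forces $\thi_a=\beta$ and $T(\tau_a)<1-\beta=T(\beta)$. Then $s_a\le\tau_a<\thi_a$, so (III) implies (II).

Since $T(s)=\Lam s$ on $[0,\beta]$, condition (I) is equivalent to $\tau_a\le\Lam(\alpha_a+\beta-1)$. If $\tau_a>\beta$, then $T(\tau_a)>1-\beta$ and (II) implies (I). If $\tau_a\le\beta$, then (II) reads $(\Lam+\Lam^{-1})\tau_a\le\alpha_a$. Conversely, this last inequality gives $\tau_a<1/2$, hence $s_a=\tau_a/\Lam$, and it implies (II) because $T(\tau_a)\le\Lam\tau_a$. Therefore \eqref{eq:survive} holds if and only if $\tau_a\le\tau^*_a$ for some $a$. Exchanging the arms handles the lower endpoint.

Finally, $\tau^*_0+\tau^*_1$ is one of $\Lam(2\beta-1)$, $\Lam/(1+\Lam^2)$, or $\Lam\{\beta-\alpha_a+\alpha_a/(1+\Lam^2)\}$ for some $a$. Each is below $\Lam\beta=1-\beta$. If $e_1=1/2$, then $\alpha_a=1/2$ and $\alpha_a+\beta-1<0$, which gives the stated value.
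\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Here $\alpha_a=1/2$, $u=(1+\Gam)/2$, $\ell=u/\Gam$ and $t_a\in[0,\beta]$, and both arms have the same function $H$. Let $\rho(t_a)$ solve $H(\rho,t_a)=1/2$. Then $q^-_{a,t}=a\delta+\rho(t_a)$ and $q^+_{a,t}=a\delta+1-\rho(t_a)$. Theorem~\ref{thm:quantile} gives
\[
        L^{\mathrm{arm}}=1-2\rho(\beta),\qquad
        L^{\mathrm{cpl}}=1-\min_t\{\rho(t_0)+\rho(t_1)\}.
\]
First, $\rho(\beta)=G^{-1}(1/2)=1/(2u\Lam)$. Next, $\rho$ is a maximum of affine functions by \eqref{eq:H}. It is therefore convex, and the minimum is attained at $t_0=t_1=\beta/2$.

At that allocation the states of Table~\ref{tab:states} have target masses $\Lam\beta/2$, $\beta/2$, $\Lam\beta/2$ and $\beta/2$. To find $\rho$, collect target mass $1/2$ in decreasing order of $k^z$. If $\Gam\ge\Lam^2$, the states $(a,1)$ and $(a,0)$ come first and supply exactly $1/2$, so $\rho=\alpha_a/u=1/(1+\Gam)$. If $\Gam\le\Lam^2$, we use all of $(a,1)$ and target mass $\beta/2$ from $(1-a,1)$, so
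\[
        \rho=\frac{\beta}{2u}+\frac{\beta}{2\ell\Lam}=\frac{\Gam+\Lam}{\Lam(1+\Lam)(1+\Gam)}.
\]
The two cases combine into the stated formula.
\end{proof}

\section{Algebraic audit}

The flat region in Proposition~\ref{prop:example} can be checked directly from \eqref{eq:coupled}, without the four-state reduction. Take any coupled structure, with target medians $y_0$ and $y_1$. Consider the events $\{Y^0\le y_0\}$ and $\{Y^1\ge y_1\}$, and let $p_0$ and $p_1$ be their observed probabilities in the respective arms. Let $s_{\mathrm b}$ and $s_{\mathrm n}$ be the source probabilities that both occur and that neither occurs. Since $g_a\ge1/(1+\Gam)$ and $g_0+g_1=1$, equation \eqref{eq:structure} gives
\[
        \frac{p_0+p_1}2\ge s_{\mathrm b}+\frac{1-s_{\mathrm b}-s_{\mathrm n}}{1+\Gam}
        =\frac{1+\Gam s_{\mathrm b}-s_{\mathrm n}}{1+\Gam}.
\]
Each event has target probability $1/2$, so ``both'' and ``neither'' are equally likely in the target. Hence $s_{\mathrm n}\le\Lam^2s_{\mathrm b}$. When $\Lam^2\le\Gam$, it follows that
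\[
        y_1-y_0=\delta+1-p_0-p_1\le\delta+\frac{\Gam-1}{\Gam+1},
\]
in agreement with the proposition.

\begin{thebibliography}{99}

\bibitem[Asiaee et~al.(2026)]{Asiaee2026}
Asiaee, A., Pal, S., Beck, C. and Huling, J.~D. (2026). Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595.

\bibitem[Blackwell(1953)]{Blackwell1953}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.

\bibitem[Carlier and Dana(2003)]{CarlierDana2003}
Carlier, G. and Dana, R.-A. (2003). Core of convex distortions of a probability. \emph{Journal of Economic Theory} 113, 199--222.

\bibitem[Dahabreh et~al.(2019)]{Dahabreh2019}
Dahabreh, I.~J., Robertson, S.~E., Tchetgen, E.~J., Stuart, E.~A. and Hern\'an, M.~A. (2019). Generalizing causal inferences from individuals in randomized trials to all trial-eligible individuals. \emph{Biometrics} 75, 685--694.

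\bibitem[Degtiar and Rose(2023)]{DegtiarRose2023}
Degtiar, I. and Rose, S. (2023). A review of generalizability and transportability. \emph{Annual Review of Statistics and Its Application} 10, 501--524.

\bibitem[Dorn and Guo(2023)]{DornGuo2023}
Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{Journal of the American Statistical Association} 118, 2645--2657.

\bibitem[Dorn et~al.(2025)]{DornGuoKallus2025}
Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{Journal of the American Statistical Association} 120, 331--342.

\bibitem[Kairouz et~al.(2016)]{Kairouz2016}
Kairouz, P., Oh, S. and Viswanath, P. (2016). Extremal mechanisms for local differential privacy. \emph{Journal of Machine Learning Research} 17(17), 1--51.

\bibitem[Lanners et~al.(2025)]{Lanners2025}
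Lanners, Q., Rudin, C., Volfovsky, A. and Parikh, H. (2025). Data fusion for partial identification of causal effects. arXiv preprint.

\bibitem[Masten et~al.(2025)]{MastenPoirierRen2025}
Masten, M.~A., Poirier, A. and Ren, M. (2025). A general approach to relaxing unconfoundedness. arXiv:2501.15400.

\bibitem[Nie et~al.(2021)]{NieImbensWager2021}
Nie, X., Imbens, G. and Wager, S. (2021). Covariate balancing sensitivity analysis for extrapolating randomized trials across locations. arXiv preprint.

\bibitem[Qi and Xiong(2026)]{QiXiong2026}
Qi, Y. and Xiong, X. (2026). The missing corner: When sharp causal bounds fail to compose. arXiv:2610.08197.

\bibitem[R\"uschendorf(2009)]{Ruschendorf2009}
R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference} 139, 3921--3927.

\bibitem[Strassen(1965)]{Strassen1965}
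Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

\bibitem[Tan(2006)]{Tan2006}
Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{Journal of the American Statistical Association} 101, 1619--1637.

\bibitem[Tan(2023)]{Tan2023}
Tan, Z. (2023). Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.

\bibitem[Wang(2026)]{Wang2026}
Wang, P. (2026). Nested sensitivity envelopes for transported quantile treatment effects. arXiv:2605.09264.

\end{thebibliography}

\end{document}
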